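\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,enumitem,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\Ex{{\mathbb E}}
\newcommand\Prob{{\mathbb P}}
\newcommand\R{{\mathbb R}}
\newcommand\C{{\mathbb C}}
\newcommand\RT{{\mathcal R}}
\newcommand\Sym{{\mathfrak S}}
\newcommand\bra[1]{\langle #1 \rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{The Freezing Regime in an External Field\\ and Tilted Finite Free Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the system size $N$ is fixed and $\beta\to\infty$, beta Dyson's Brownian motions and beta sums of matrices freeze at finite free convolutions. This paper treats the same limit in an external field of order $\beta$, which is the scale of large deviations. For every field $y\in\R^N$ we define a convolution $\boxplus_y$ by an explicit average over permutations. We prove that it preserves real-rootedness, that it is associative, and that it is linearized by a multivariate $R$-transform. The case $y=0$ is Walsh's theorem. We then show that the tilted beta sum of $a$ and $b$ converges to $a\boxplus_y b$ in the sense of symmetric polynomial moments, and that beta Dyson's Brownian motions with drift obey the corresponding law of large numbers. The positivity conjecture for beta sums predicts that these limits are real. We confirm that prediction for all $N$ and all real fields. The conjecture itself is not proved.
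\end{abstract}

\section{Introduction}

Beta Dyson's Brownian motions are the ordered solution $\lambda_1(t)\le\dots\le\lambda_N(t)$ of
\begin{equation}\label{DBM}
d\lambda_i(t)=\sqrt{\frac2\beta}\,dW_i(t)+\sum_{j\ne i}\frac{dt}{\lambda_i(t)-\lambda_j(t)},\qquad \lambda_i(0)=a_i,
\end{equation}
where $W_1,\dots,W_N$ are independent standard Brownian motions \cite{CL}. Started from zero, they follow a Gaussian beta ensemble at each time. In the freezing regime, where $N$ is fixed and $\beta\to\infty$, that ensemble concentrates at the zeros of a Hermite polynomial \cite{DE}. For general initial data, Nakano, Trinh and Wang \cite{NTW} identified the limit of \eqref{DBM} as the finite free convolution of $a$ with scaled Hermite zeros.

The finite free convolution $a\boxplus b$ of $a,b\in\R^N$ is the vector of zeros of
\begin{equation}\label{P}
\Ex\prod_{i=1}^N\big(x-a_{\sigma(i)}-b_{\tau(i)}\big),
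\end{equation}
where $\sigma$ and $\tau$ are independent uniform permutations \cite{MSS}. The whole theory rests on Walsh's theorem \cite{Walsh} that these zeros are real.

Behind the result of \cite{NTW} lies an operation which extends the addition of invariant random matrices to all $\beta>0$. Put $\theta=\beta/2$, and let $B_\theta(a,\cdot)$ be the multivariate Bessel function (see Sect.~\ref{sect:limit}). The beta sum of $a$ and $b$ is the generalized function $\mu^\theta_{a,b}$ determined by
\begin{equation}\label{product}
B_\theta(a,v)B_\theta(b,v)=\int B_\theta(c,v)\,\mu^\theta_{a,b}(dc).
\end{equation}
For $\beta=1,2,4$ it is the law of the eigenvalues of $A+UBU^*$, where $A,B$ have eigenvalues $a,b$ and $U$ is Haar distributed. The positivity conjecture asserts that it is a probability measure on $\R^N$ for every $\beta$ \cite{BCG,GM,R03}. Its high temperature limit was settled recently by Mergny \cite{Mergny}. In the freezing regime, Gorin and Marcus \cite{GM} proved that the moments of $\mu^\theta_{a,b}$ converge to those of the point $a\boxplus b$. Walsh's theorem is thus what the conjecture says about typical behavior at zero temperature.

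Typical behavior only involves \eqref{product} near $v=0$. As $\beta\to\infty$, the natural scale is $v=\theta y$ with $y\in\R^N$ fixed. On that scale \eqref{product} describes $\mu^\theta_{a,b}$ tilted by the weight $B_\theta(c,\theta y)$. For $\beta=1,2,4$, the tilt amounts to weighting each matrix $M$ by $\exp(\theta\tr(\diag(y)M))$, so we call $y$ the external field. Petrov and Xu \cite{PX} studied this scaling for the corners of a single matrix. Our goal is to find where the \emph{sum} freezes, and to prove that this point is real, as it must be if the conjecture holds.

The answer is again \eqref{P}, but with non-uniform permutations. Consider the following operator on functions on the symmetric group $\Sym_N$,
\begin{equation}\label{H}
(H_{a,y}\varphi)(\sigma)=\Big(\sum_{i=1}^N y_ia_{\sigma(i)}\Big)\varphi(\sigma)+\sum_{i<j}\big(\varphi(\sigma s_{ij})-\varphi(\sigma)\big),
\end{equation}
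where $s_{ij}$ is the transposition of $i$ and $j$. Its largest eigenvalue is simple and has a positive eigenvector. Normalize that eigenvector to a probability measure $\pi_{a,y}$ on $\Sym_N$, and define $\RT(a,y)\in\R^N$ by
\begin{equation}\label{Rdef}
\RT_i(a,y)=\sum_{\sigma}\pi_{a,y}(\sigma)\,a_{\sigma(i)}.
\end{equation}
We call a vector \emph{regular} if its coordinates are distinct. For regular $y$, let $L_y$ be the $N\times N$ matrix given by
\[
(L_yw)_i=\sum_{j\ne i}\frac{w_i-w_j}{y_i-y_j}.
\]
Our main result extends Walsh's theorem to every external field.

\begin{theorem}\label{thm:main}
Let $a,b,y\in\R^N$, and let $\sigma\sim\pi_{a,y}$ and $\tau\sim\pi_{b,y}$ be independent.
\begin{enumerate}[label=\rm(\roman*)]
\item The polynomial \eqref{P} has only real zeros. Denote them, in ascending order, by $a\boxplus_yb$. There are real symmetric matrices $A,B$ with eigenvalues $a,b$ such that $A+B$ has eigenvalues $a\boxplus_yb$.
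\item The operation $\boxplus_y$ is commutative and associative, and
\begin{equation}\label{additive}
\RT(a\boxplus_yb,y)=\RT(a,y)+\RT(b,y).
\end{equation}
\item If $y$ is regular, then $a\boxplus_yb$ is the spectrum of $\diag\big(\RT(a,y)+\RT(b,y)\big)+L_y$.
\end{enumerate}
\end{theorem}

The operation $\boxplus_0$ is the finite free convolution, and $\boxplus_y$ tends to the ordinary addition of ordered vectors as a regular field is scaled to infinity. The matrix in (iii) is not symmetric, and $\diag(r)+L_y$ has non-real eigenvalues for some real $r$ as soon as $N\ge2$.

The second result is a law of large numbers. For a symmetric polynomial $g$, let
\begin{equation}\label{tilted}
\Ex^{\theta,y}_{a,b}[g]=\frac{\int g(c)B_\theta(c,\theta y)\,\mu^\theta_{a,b}(dc)}{\int B_\theta(c,\theta y)\,\mu^\theta_{a,b}(dc)}.
\end{equation}
This quantity is defined for every $\beta$ without any positivity assumption, see \eqref{tilted2}.

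\begin{theorem}\label{thm:LLN}
For all $a,b,y\in\R^N$ and every symmetric polynomial $g$,
\[
\Ex^{\theta,y}_{a,b}[g]\to g(a\boxplus_yb)\quad\text{as}\quad\beta\to\infty.
\]
\end{theorem}

At $y=0$ this is the theorem of Gorin and Marcus on sums. Theorem~\ref{thm:DBM} below is the dynamical version, and at $y=0$ it reduces to \cite[Theorem 1.1]{NTW}.

Walsh's theorem comes from the Grace--Walsh--Szeg\H o theorem, which needs full symmetry in the variables. The field destroys that symmetry. The key step of our proof is that averaging over $\pi_{a,y}$ still preserves stable multi-affine polynomials. We obtain this by factoring $\pi_{a,y}$ into signed measures, each given by the terms of the determinant of an orthogonal matrix.

Several ingredients are known. The operator \eqref{H} belongs to the Gaudin model, and the commutation relation in Lemma~\ref{lem:Gaudin} is a case of \cite{FMTV}. The link between Gaudin eigenvalues and the Calogero--Moser matrix $\diag(r)+L_y$ appears in \cite{MTV}. The factorization is a nested Bethe ansatz \cite{RV,SV} on the frozen corners pattern of \cite{GM,PX}. We include direct proofs of these facts. Stability is checked with the criterion of Borcea and Br\"and\'en \cite{BB}.

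Section~\ref{sect:def} collects basic properties of $\boxplus_y$ and $\RT$. Theorem~\ref{thm:main} is proved in Sect.~\ref{sect:proof}, and the limit theorems in Sect.~\ref{sect:limit}. An appendix contains the facts on stable polynomials that we use.

\section{Tilted finite free convolution}\label{sect:def}

The matrix $H_{a,y}$ is real, symmetric and irreducible, with nonnegative off-diagonal entries. By the Perron--Frobenius theorem, $\pi_{a,y}$ is well defined, and it depends analytically on $(a,y)\in\R^N\times\R^N$. Permuting the coordinates of $a$ conjugates $H_{a,y}$ by a left translation. Hence the law of $a\circ\sigma=(a_{\sigma(1)},\dots,a_{\sigma(N)})$ under $\pi_{a,y}$ does not depend on how $a$ is ordered.

\begin{example}
(1) The measure $\pi_{a,0}$ is uniform, so $\boxplus_0=\boxplus$.

(2) Let $y_1<\dots<y_N$ and $V(\sigma)=\sum_iy_ia_{\sigma(i)}$. The largest eigenvalue of $H_{a,ty}$ is at least its largest diagonal entry. The eigenvalue equation then gives $t(\max V-V(\sigma))\,\pi_{a,ty}(\sigma)\le1$ for $t>0$. Hence $a\boxplus_{ty}b\to a+b$ as $t\to\infty$, for $a,b$ in ascending order.

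(3) Let $y=(u,0,\dots,0)$ with $u>0$. Then $\pi_{a,y}(\sigma)$ is proportional to $1/(\zeta-a_{\sigma(1)})$, where $\zeta>\max a_k$ solves $\sum_k1/(\zeta-a_k)=u$. It follows that $\RT_1(a,y)=\zeta-N/u$. This is Voiculescu's $R$-transform of $N^{-1}\sum_k\delta_{a_k}$ at the point $u/N$, which explains the notation.
\end{example}

For regular $y$ and for regular $a$, respectively, we introduce the symmetric operators
\begin{align*}
(X_i\varphi)(\sigma)&=a_{\sigma(i)}\varphi(\sigma)+\sum_{j\ne i}\frac{\varphi(\sigma s_{ij})-\varphi(\sigma)}{y_i-y_j},\\
(Y_k\varphi)(\sigma)&=y_{\sigma^{-1}(k)}\varphi(\sigma)+\sum_{l\ne k}\frac{\varphi(s_{kl}\sigma)-\varphi(\sigma)}{a_k-a_l}.
\end{align*}
Pairing the terms $(i,j)$ and $(j,i)$, we see that
\begin{equation}\label{sums}
\sum_iX_i=\sum_ka_k,\qquad \sum_iy_iX_i=H_{a,y}=\sum_ka_kY_k.
\end{equation}

\begin{lemma}\label{lem:Gaudin}
Let $y$ be regular.
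\begin{enumerate}[label=\rm(\roman*)]
\item If $a$ is regular, then $X_iY_k=Y_kX_i$ for all $i,k$.
\item For every $a$, we have $X_i\pi_{a,y}=\RT_i(a,y)\,\pi_{a,y}$.
\item If $a$ is regular, then a solution $\varphi$ of $X_i\varphi=r_i\varphi$ $(1\le i\le N)$ is determined by $r$ and $\sum_\sigma\varphi(\sigma)$.
\item For every $a$,
\begin{equation}\label{Lax}
\det\big(x-\diag(\RT(a,y))-L_y\big)=\prod_k(x-a_k).
\end{equation}
Moreover, the set $\{\RT(a,y):a\in\R^N\}$ has nonempty interior.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $X_i=X_i^0+X_i^1$ and $Y_k=Y_k^0+Y_k^1$, where $X_i^0$ and $Y_k^0$ are the multiplications by $a_{\sigma(i)}$ and $y_{\sigma^{-1}(k)}$. Left and right translations commute, so $[X_i,Y_k]=[X_i^0,Y_k^1]-[Y_k^0,X_i^1]$. Apply each of these two commutators to $\varphi$, and use $\sigma s_{ij}=s_{\sigma(i)\sigma(j)}\sigma$. Both take the value $\sum_{j\ne i}\varphi(\sigma s_{ij})$ at $\sigma$ if $\sigma(i)=k$. Otherwise both take the value $-\varphi(\sigma s_{ij})$ with $j=\sigma^{-1}(k)$.

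(ii) By (i) and \eqref{sums}, $X_i$ commutes with $H_{a,y}$ for regular $a$, and by continuity for all $a$. The top eigenvalue is simple, so $\pi_{a,y}$ is an eigenvector of $X_i$. Summing over $\sigma$ identifies the eigenvalue as \eqref{Rdef}.

(iii) For a polynomial $g$ in $x_1,\dots,x_N$, put $g^a(\sigma)=g(a\circ\sigma)$. Then $X_ig^a=(x_ig)^a+h^a$ for a polynomial $h$ with $\deg h\le\deg g$. Since $X_i$ is symmetric,
\begin{equation}\label{moments}
\bra{\varphi,(x_ig)^a}=r_i\bra{\varphi,g^a}-\bra{\varphi,h^a}.
\end{equation}
By induction on the degree, $r$ and $\bra{\varphi,1}$ determine every $\bra{\varphi,g^a}$. For regular $a$, every function on $\Sym_N$ is of the form $g^a$.

(iv) Fix $k$ and put $w_i=\pi_{a,y}(\sigma(i)=k)>0$. Sum the equation in (ii) over all $\sigma$ with $\sigma(i)=k$. The result is $a_kw_i-(L_yw)_i=\RT_i(a,y)w_i$. Thus each $a_k$ is an eigenvalue of $\diag(\RT(a,y))+L_y$. This proves \eqref{Lax} for regular $a$, and then for all $a$ by continuity. In particular, $a\mapsto\RT(a,y)$ is continuous and injective on $\{a_1<\dots<a_N\}$. Its image there is open by invariance of domain.
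\end{proof}

\section{Real-rootedness in an external field}\label{sect:proof}

We work with polynomials in $z_1,\dots,z_N$ which are multi-affine, that is, of degree at most one in each variable. Such a polynomial is \emph{monic} if it has the form
\begin{equation}\label{monic}
f(z)=\sum_{S\subset\{1,\dots,N\}}(-1)^{|S|}m_S\prod_{i\notin S}z_i,\qquad m_\emptyset=1.
\end{equation}
Its \emph{diagonal} is $f(x,\dots,x)$. For $f$ as in \eqref{monic} and multi-affine $g$, put
\[
f*g=\sum_S(-1)^{|S|}m_S\Big(\prod_{i\in S}\partial_i\Big)g.
\]
This is the usual multi-affine convolution (cf.\ \cite{BB,LR}). It satisfies
\begin{equation}\label{shift}
\prod_i(z_i-\alpha_i)*\prod_i(z_i-\alpha_i')=\prod_i(z_i-\alpha_i-\alpha_i').
\end{equation}
To a function $\varphi$ on $\Sym_N$ we attach the operator
\[
T_\varphi g(z)=\sum_\sigma\varphi(\sigma)\,g(z_{\sigma^{-1}(1)},\dots,z_{\sigma^{-1}(N)}).
\]
Note that $T_\varphi\prod_k(z_k-\alpha_k)=\sum_\sigma\varphi(\sigma)\prod_i(z_i-\alpha_{\sigma(i)})$.

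A polynomial is \emph{stable} if it does not vanish when all variables lie in the open upper half-plane. Theorem~\ref{thm:main} will be deduced from the following statement. At $y=0$ it is the stability of symmetrization, a form of the Grace--Walsh--Szeg\H o theorem.

\begin{theorem}\label{thm:GWS}
For all $a,y\in\R^N$, the operator $T_{\pi_{a,y}}$ maps stable multi-affine polynomials to stable polynomials.
\end{theorem}

The argument has three steps. Lemma~\ref{lem:type} attaches to each joint eigenvector of $X_1,\dots,X_N$ a polynomial, in such a way that eigenvalues add under $*$. Lemma~\ref{lem:top} shows that this polynomial can be stable only for the top eigenvector. Lemma~\ref{lem:Bethe} constructs a joint eigenvector $\varphi$ for which $T_\varphi$ preserves stability. In all three lemmata $y$ is regular and fixed.

\subsection{Polynomials of a given type}

We write $S+i$ for $S\cup\{i\}$ and $S-j$ for $S\setminus\{j\}$.

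\begin{definition}
The polynomial \eqref{monic} has \emph{type} $r\in\R^N$ if
\begin{equation}\label{rec}
m_{S+i}=r_im_S+\sum_{j\in S}\frac{m_S-m_{S-j+i}}{y_i-y_j}\qquad\text{for all $S$ and all $i\notin S$}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:type}
\begin{enumerate}[label=\rm(\roman*)]
\item If $X_i\varphi=r_i\varphi$ for all $i$ and $\sum_\sigma\varphi(\sigma)=1$, then $T_\varphi\prod_k(z_k-a_k)$ has type $r$.
\item If $f$ and $f'$ have types $r$ and $r'$, then $f*f'$ has type $r+r'$.
\item For $t\ge0$, the polynomial
\begin{equation}\label{Gauss}
h_{t,y}(z)=\prod_{i<j}(1-t\partial_i\partial_j)\prod_i(z_i-ty_i)
\end{equation}
is stable and has type $ty$.
\item If $f$ has type $r$, then its diagonal is $\det(x-\diag(r)-L_y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Here $m_S=\sum_\sigma\varphi(\sigma)\prod_{j\in S}a_{\sigma(j)}$, and \eqref{rec} is \eqref{moments} for $g=\prod_{j\in S}x_j$.

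(ii) The coefficients of $f*f'$ are $m''_S=\sum m_Im'_J$, summed over all ways to write $S$ as a disjoint union of $I$ and $J$. Therefore
\begin{align*}
m''_{S+i}&=\sum_{I,J}\big(m_{I+i}m'_J+m_Im'_{J+i}\big)\\
&=(r_i+r_i')m''_S\\
&\quad+\sum_{j\in S}\frac1{y_i-y_j}\Big(\sum_{I\ni j}(m_I-m_{I-j+i})m'_J+\sum_{J\ni j}m_I(m'_J-m'_{J-j+i})\Big).
\end{align*}
The expression in the last parentheses equals $m''_S-m''_{S-j+i}$.

(iii) Stability follows from Lemma~\ref{lem:preservers}(ii). The coefficient $m_S$ is a sum over the partial matchings of $S$, with weight $-t$ for each pair and $ty_j$ for each unmatched $j$. Splitting according to the partner of $i$ gives $m_{S+i}=ty_im_S-t\sum_{j\in S}m_{S-j}$. We also have $m_S-m_{S-j+i}=t(y_j-y_i)m_{S-j}$. Together these give \eqref{rec}.

(iv) Use \eqref{rec} with $i$ the largest element of $S+i$. By induction on $|S|$, each $m_S$ is then a fixed real polynomial in $r$. Hence the diagonal of $f$ equals $P_r(x)$, for a fixed polynomial $P$ in $(r,x)$. If $r=\RT(a,y)$, then $P_r(x)=\prod_k(x-a_k)$ by (i) and Lemma~\ref{lem:Gaudin}(ii). By Lemma~\ref{lem:Gaudin}(iv), $P_r(x)=\det(x-\diag(r)-L_y)$ for $r$ in a nonempty open set, and so for all $r$.
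\end{proof}

\begin{lemma}\label{lem:top}
Let $f$ be stable and of type $r$. Then the zeros $c=(c_1,\dots,c_N)$ of its diagonal are real, and $r=\RT(c,y)$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:type} and \ref{lem:preservers}(i), $h_{t,y}*f$ is stable and has type $r+ty$ for each $t\ge0$. Its coefficients are real. Hence its diagonal, $\det(x-\diag(r+ty)-L_y)$, has only real zeros. Let $c(t)$ be the ordered vector of these zeros. It is continuous in $t$, and we may take $c=c(0)$.

Fix $\eta\in\R^N$ with $(\eta_i-\eta_j)/(y_i-y_j)>0$ for all $i\ne j$, and put $X_\eta(a)=\sum_i\eta_iX_i$. This symmetric matrix is irreducible and has nonnegative off-diagonal entries. It has the positive eigenvector $\pi_{a,y}$. So its largest eigenvalue is simple and equals $\bra{\eta,\RT(a,y)}$.

We claim that $\bra{\eta,r+ty}$ is an eigenvalue of $X_\eta(c(t))$. The determinant $\det(\xi-X_\eta(a))$ is symmetric in $a$. It is therefore a polynomial in $\xi$ and in the coefficients of $\prod_k(x-a_k)$. Replace $\xi$ by $\bra{\eta,\tilde r}$, and those coefficients by the ones of $\det(x-\diag(\tilde r)-L_y)$. We get a polynomial in $\tilde r$ which vanishes at every $\tilde r=\RT(a,y)$. By Lemma~\ref{lem:Gaudin}(iv) it vanishes identically. Taking $\tilde r=r+ty$ proves the claim.

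Let $I$ be the set of $t\ge0$ at which $\bra{\eta,r+ty}$ is the largest eigenvalue of $X_\eta(c(t))$. The two largest eigenvalues are continuous in $t$ and never coincide. Hence $I$ is both closed and open in $[0,\infty)$.

By Gershgorin's theorem, $c(t)$ is a rearrangement of $ty+O(1)$ as $t\to\infty$. The diagonal entries of $X_\eta(c(t))$ are then $t\sum_i\eta_iy_{\sigma(i)}+O(1)$ for $\sigma\in\Sym_N$, and its other entries do not depend on $t$. By the rearrangement inequality, $\sum_i\eta_iy_{\sigma(i)}<\bra{\eta,y}$ unless $\sigma$ is the identity. So there is $\delta>0$ such that all eigenvalues except the largest are at most $t(\bra{\eta,y}-\delta)+O(1)$. Thus $I$ contains all large $t$, and $I=[0,\infty)$.

At $t=0$ we obtain $\bra{\eta,r}=\bra{\eta,\RT(c,y)}$. Since $\eta$ ranges over an open set, $r=\RT(c,y)$.
\end{proof}

\subsection{Factorization of the top eigenvector}

\begin{lemma}\label{lem:Bethe}
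Let $a_1<\dots<a_N$. There is a joint eigenvector $\varphi$ of $X_1,\dots,X_N$ such that $\sum_\sigma\varphi(\sigma)=1$ and $T_\varphi$ preserves stability of multi-affine polynomials.
\end{lemma}

\begin{proof}
\underline{Step 1} (An interlacing pattern).
Consider arrays $\mu^n\in\R^n$, $1\le n\le N$, with $\mu^N=a$ and $\mu^n_k<\mu^{n-1}_k<\mu^n_{k+1}$. Let $p_n(x)=\prod_k(x-\mu^n_k)$ and $p_0=1$. Define $w^n_k$ and $d_n$ by
\begin{equation}\label{weights}
\frac{p_{n-1}(x)}{p_n(x)}=\sum_{k=1}^n\frac{w^n_k}{x-\mu^n_k},\qquad d_n=\sum_k\mu^n_k-\sum_m\mu^{n-1}_m.
\end{equation}
By interlacing, $w^n$ is a positive probability vector. Conversely, $\mu^n$ and any positive probability vector $w^n$ determine an interlacing row $\mu^{n-1}$. So the arrays are continuously parametrized by a product of open simplices. The function
\[
\Psi=\sum_ny_nd_n+\sum_n\sum_k\log w^n_k
\]
tends to $-\infty$ at the boundary of that product, because the $d_n$ are bounded. Fix an array which maximizes $\Psi$.

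Computing the residues in \eqref{weights}, we find
\[
\sum_k\log w^n_k=\sum_{k,m}\log|\mu^n_k-\mu^{n-1}_m|-2\sum_{k<l}\log|\mu^n_k-\mu^n_l|.
\]
Put
\[
\xi^n_k=y_n+\sum_m\frac1{\mu^n_k-\mu^{n-1}_m}-\sum_{l\ne k}\frac2{\mu^n_k-\mu^n_l}.
\]
The equation $\partial\Psi/\partial\mu^{n-1}_m=0$ then reads
\begin{equation}\label{Bethe}
\xi^{n-1}_m=y_n+\sum_{k=1}^n\frac1{\mu^n_k-\mu^{n-1}_m},\qquad 2\le n\le N.
\end{equation}

\underline{Step 2} (Orthogonal matrices and the vector $\varphi$).
For $2\le n\le N$, define an $n\times n$ matrix $O=O^{(n)}$ by
\[
O_{nk}=\sqrt{w^n_k},\qquad O_{mk}=\frac{v_m\sqrt{w^n_k}}{\mu^n_k-\mu^{n-1}_m}\quad(m<n),
\]
where $v_m>0$ gives row $m$ unit length. By \eqref{weights}, $\sum_kw^n_k/(\mu^n_k-\mu^{n-1}_m)=0$ for each $m<n$. This relation and partial fractions show that distinct rows are orthogonal. Hence $O$ is an orthogonal matrix. For $\rho\in\Sym_n$, put
\[
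o_n(\rho)=\frac{\sgn\rho}{\det O}\prod_{m=1}^nO_{m\rho(m)}=C_n\sgn\rho\prod_{m<n}\frac1{\mu^n_{\rho(m)}-\mu^{n-1}_m},
\]
where $C_n$ does not depend on $\rho$. Then $\sum_\rho o_n(\rho)=1$. By the cofactor formula,
\begin{equation}\label{marginal}
\sum_{\rho:\,\rho(n)=k}o_n(\rho)=O_{nk}(O^{-1})_{kn}=w^n_k.
\end{equation}

Regard $\Sym_{n-1}$ as the stabilizer of $n$ in $\Sym_n$. For a function $\psi$ on $\Sym_{n-1}$, set
\[
(\Lambda_n\psi)(\sigma)=\sum_{u\in\Sym_{n-1}}\psi(u)\,o_n(\sigma u^{-1}),\qquad\sigma\in\Sym_n.
\]
Define $\varphi_1=1$, $\varphi_n=\Lambda_n\varphi_{n-1}$ and $\varphi=\varphi_N$. Each $\varphi_n$ has total sum $1$. Extend these functions by zero to $\Sym_N$. Testing on the products $\prod_k(z_k-\alpha_k)$ shows that $T_{\varphi_n}=T_{\varphi_{n-1}}T_{o_n}$. Thus $T_\varphi=T_{o_2}\cdots T_{o_N}$. This operator preserves stability by Lemma~\ref{lem:preservers}(iii), applied to the matrices $O^{(n)}\oplus I_{N-n}$.

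Let $X^n_i$ and $Y^n_k$ be the operators of Sect.~\ref{sect:def} on $\Sym_n$, built from $\mu^n$ and $(y_1,\dots,y_n)$. It remains to prove, by induction on $n$, that
\begin{equation}\label{induction}
X^n_i\varphi_n=d_i\varphi_n,\qquad Y^n_k\varphi_n=\xi^n_k\varphi_n,\qquad 1\le i,k\le n.
\end{equation}
For $n=1$ this says $\mu^1_1=d_1$ and $y_1=\xi^1_1$. Assume \eqref{induction} for $n-1$, and write $\psi=\varphi_{n-1}$.

\underline{Step 3} (The equations for $X^n_i$).
Fix $i<n$ and $\sigma\in\Sym_n$. Write $\alpha_j=\mu^n_{\sigma(j)}$, and $\nu_j=\nu_j(u)=\mu^{n-1}_{u(j)}$ for $u\in\Sym_{n-1}$. For a function $F$ on $\Sym_{n-1}$, put
\[
\ell(F)=C_n\sgn\sigma\sum_{u\in\Sym_{n-1}}\sgn u\,F(u)\prod_{j\ne i,n}\frac1{\alpha_j-\nu_j}.
\]
Then
\[
(\Lambda_nF)(\sigma)=\ell\Big(\frac F{\alpha_i-\nu_i}\Big),\qquad(\Lambda_nF)(\sigma s_{in})=-\ell\Big(\frac F{\alpha_n-\nu_i}\Big).
\]
The map $\Lambda_n$ commutes with right translation by $s_{ij}$ for $j<n$. Consequently,
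\begin{equation}\label{defect}
(X^n_i\Lambda_n\psi-\Lambda_nX^{n-1}_i\psi)(\sigma)=\frac{\ell(G)}{y_i-y_n},
\end{equation}
where
\[
G=\Big(y_i-y_n-\frac1{\alpha_i-\nu_i}-\frac1{\alpha_n-\nu_i}\Big)\psi.
\]

Evaluate the equation $Y^{n-1}_m\psi=\xi^{n-1}_m\psi$ at $u$, with $m=u(i)$, and insert \eqref{Bethe}. This gives
\[
y_i\psi(u)+\sum_{j\ne i,n}\frac{\psi(us_{ij})-\psi(u)}{\nu_i-\nu_j}=\Big(y_n+\sum_{j=1}^n\frac1{\alpha_j-\nu_i}\Big)\psi(u).
\]
Hence $G=\sum_{j\ne i,n}G_j$, with
\[
G_j(u)=\Big(\frac1{\alpha_j-\nu_i}+\frac1{\nu_i-\nu_j}\Big)\psi(u)-\frac{\psi(us_{ij})}{\nu_i-\nu_j}.
\]
Now
\[
\frac{G_j(u)}{\alpha_j-\nu_j}=\frac1{\nu_i-\nu_j}\Big(\frac{\psi(u)}{\alpha_j-\nu_i}-\frac{\psi(us_{ij})}{\alpha_j-\nu_j}\Big).
\]
The substitution $u\mapsto us_{ij}$ exchanges $\nu_i$ and $\nu_j$, so it leaves this expression unchanged. It also fixes the other factors of the product in $\ell(G_j)$, and it reverses $\sgn u$. Therefore $\ell(G_j)=0$.

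By \eqref{defect}, $X^n_i\varphi_n=d_i\varphi_n$ for $i<n$. The case $i=n$ follows from \eqref{sums}, because $d_1+\dots+d_n=\sum_k\mu^n_k$.

\underline{Step 4} (The equations for $Y^n_k$).
By Lemma~\ref{lem:Gaudin}(i), $Y^n_k\varphi_n$ satisfies the equations of Step 3 as well. By Lemma~\ref{lem:Gaudin}(iii), $Y^n_k\varphi_n=\xi\varphi_n$ for some number $\xi$. From \eqref{marginal}, the sum of $\varphi_n$ over $\{\sigma(n)=l\}$ is $w^n_l$. Summing the eigenvalue equation over $\{\sigma(n)=k\}$, we get
\[
\xi w^n_k=y_nw^n_k+\sum_{l\ne k}\frac{w^n_l-w^n_k}{\mu^n_k-\mu^n_l}.
\]
Multiply the first identity in \eqref{weights} by $x-\mu^n_k$ and differentiate at $x=\mu^n_k$. This yields
\[
\sum_{l\ne k}\frac{w^n_l}{\mu^n_k-\mu^n_l}=w^n_k\Big(\sum_m\frac1{\mu^n_k-\mu^{n-1}_m}-\sum_{l\ne k}\frac1{\mu^n_k-\mu^n_l}\Big).
\]
Hence $\xi=\xi^n_k$, which closes the induction.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:GWS} and \ref{thm:main}}

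\begin{proof}[Proof of Theorem~\ref{thm:GWS}]
Reordering $a$ only composes $T_{\pi_{a,y}}$ with a permutation of the variables, so we take $a$ in ascending order. Suppose first that $a$ and $y$ are regular. Let $\varphi$ be the vector of Lemma~\ref{lem:Bethe}, with eigenvalues $d=(d_1,\dots,d_N)$. The polynomial $T_\varphi\prod_k(z_k-a_k)$ is stable and has type $d$, and its diagonal is $\prod_k(x-a_k)$. Lemma~\ref{lem:top} gives $d=\RT(a,y)$. Then $\varphi=\pi_{a,y}$ by Lemma~\ref{lem:Gaudin}(ii) and (iii), so $T_{\pi_{a,y}}$ preserves stability.

For general $a,y$ and stable $g$, Hurwitz's theorem shows that $T_{\pi_{a,y}}g$ is stable or zero. It is not zero, because it has the same diagonal as $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) For $s,t\in\R$, put
\[
f_s=T_{\pi_{a,y}}\prod_k(z_k-sa_k),\qquad f'_t=T_{\pi_{b,y}}\prod_k(z_k-tb_k).
\]
By Theorem~\ref{thm:GWS} and Lemma~\ref{lem:preservers}(i), $f_s*f'_t$ is stable. By \eqref{shift}, its diagonal is
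\[
Q(x,s,t)=\Ex\prod_i\big(x-sa_{\sigma(i)}-tb_{\tau(i)}\big).
\]
So $Q(\cdot,s,t)$ is real-rooted for all real $s,t$. The case $s=t=1$ is the first assertion. By Theorem~\ref{thm:Lax}, $Q=\det(x-sA-tB)$ for some real symmetric $A,B$. The choices $(s,t)=(1,0),(0,1),(1,1)$ give the second assertion.

(ii) and (iii). Let $y$ be regular. By Lemmas~\ref{lem:Gaudin}(ii) and \ref{lem:type}, the stable polynomial $f_1*f'_1$ has type $\RT(a,y)+\RT(b,y)$. Lemma~\ref{lem:type}(iv) gives (iii), and Lemma~\ref{lem:top} gives \eqref{additive}. By \eqref{Lax}, an ordered vector $c$ is determined by $\RT(c,y)$. So \eqref{additive} implies associativity. Commutativity is clear from \eqref{P}.

Finally, $a\boxplus_yb$ is jointly continuous in $(a,b,y)$, since the coefficients of \eqref{P} are. Hence (ii) extends to all $y$.
\end{proof}

\begin{remark}
For regular $a$ and $y$, the argument for Theorem~\ref{thm:GWS} applies to each $\varphi_n$. Together with \eqref{Lax}, it shows that the maximizer of $\Psi$ is unique. Its $n$th row is the spectrum of $\diag(\RT_1(a,y),\dots,\RT_n(a,y))+L_{(y_1,\dots,y_n)}$.
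\end{remark}

\section{Limit theorems in the freezing regime}\label{sect:limit}

The Dunkl operators with parameter $\theta=\beta/2$ act on functions of $v=(v_1,\dots,v_N)$ by
\[
D_i=\partial_i+\theta\sum_{j\ne i}\frac{1}{v_i-v_j}(1-s_{ij}).
\]
We use the following standard facts \cite{R99,RVsurvey}. The operators $D_i$ commute. There is an entire function $E_\theta(x,v)$, the Dunkl kernel, with
\[
D_iE_\theta(x,\cdot)=x_iE_\theta(x,\cdot),\qquad E_\theta(x,0)=1.
\]
It satisfies $E_\theta(x,v)=E_\theta(v,x)=E_\theta(x\circ\sigma,v\circ\sigma)$. For real $x$, the function $E_\theta(x,\cdot)$ is the Laplace transform of a probability measure on the convex hull of the permutations of $x$.

The multivariate Bessel function is $B_\theta(a,v)=\frac1{N!}\sum_\sigma E_\theta(a\circ\sigma,v)$. It is symmetric in $v$, and $g(D)B_\theta(a,\cdot)=g(a)B_\theta(a,\cdot)$ for every symmetric polynomial $g$. Applying $g(D)$ to \eqref{product} turns \eqref{tilted} into
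\begin{equation}\label{tilted2}
\Ex^{\theta,y}_{a,b}[g]=\frac{g(D)u}{u}(\theta y),\qquad u=B_\theta(a,\cdot)B_\theta(b,\cdot).
\end{equation}
We take \eqref{tilted2} as the definition.

\subsection{Bessel functions}

\begin{lemma}\label{lem:Bessel}
Let $a,y^0\in\R^N$. There is a complex polydisc $U$ centered at $y^0$ on which $B_\theta(a,\theta y)\ne0$ for all large $\theta$, and on which
\[
R^\theta(y)=\frac{\nabla_vB_\theta}{B_\theta}(a,\theta y)
\]
converges locally uniformly as $\theta\to\infty$. At real points the limit is $\RT(a,y)$.
\end{lemma}

\begin{proof}
For $y\in\C^N$ and $t\in[0,1]$, put $\varphi_t(\sigma)=E_\theta(a\circ\sigma,\theta ty)$. Applying $\sum_iv_iD_i$ to the Dunkl kernel gives
\[
t\,\dot\varphi_t=\theta H_{a,ty}\varphi_t=\theta H_{a,ty^0}\varphi_t+\theta t\,V\varphi_t,\qquad\varphi_0=1.
\]
Here $V$ is multiplication by $\bra{y-y^0,a\circ\sigma}$. Let $\varepsilon=\|V\|$. The equation is linear and nonsingular for $t>0$, so $\varphi_t$ is never the zero vector.

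Let $e_t$ be the positive unit eigenvector of $H_{a,ty^0}$, with eigenvalue $\omega_t$. By compactness there are $\delta,C>0$ such that, on $[0,1]$, the spectral gap is at least $\delta$ and $\|\dot e_t\|\le C$. Write $\varphi_t=\kappa_te_t+\psi_t$ with $\psi_t\perp e_t$. Wherever $\kappa$ and $\psi$ are nonzero,
\begin{align*}
\frac d{dt}|\kappa|&\ge\frac{\theta\omega}t|\kappa|-(\theta\varepsilon+C)\|\varphi\|,\\
\frac d{dt}\|\psi\|&\le\frac{\theta(\omega-\delta)}t\|\psi\|+(\theta\varepsilon+C)\|\varphi\|.
\end{align*}
Hence $q=\|\psi\|/|\kappa|$ satisfies $\dot q\le-\theta\delta q+4(\theta\varepsilon+C)$ while $0<q\le1$. Since $q=0$ at $t=0$, we obtain
\[
q\le q_*:=5(\varepsilon+C/\theta)/\delta\quad\text{on }[0,1],
\]
provided that $q_*\le1$.

The Bessel function is symmetric, so $\partial_iB_\theta=D_iB_\theta$. Thus
\[
R_i^\theta(y)=\frac{\sum_\sigma a_{\sigma(i)}\varphi_1(\sigma)}{\sum_\sigma\varphi_1(\sigma)}.
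\]
Take $U$ so small and $\theta$ so large that $q_*\le1/(2\sqrt{N!})$. Since $\sum_\sigma e_1(\sigma)\ge1$, the denominator has modulus at least $|\kappa_1|/2>0$. So $R^\theta$ is holomorphic and uniformly bounded on $U$.

At $y=y^0$ we have $q_*=O(1/\theta)$, which gives $R^\theta(y^0)\to\RT(a,y^0)$. The same holds at every real point, because $y^0$ was arbitrary. The real points of $U$ form a set of uniqueness, and Vitali's theorem gives locally uniform convergence on $U$.
\end{proof}

For real $y$, the vector $R^\theta(y)$ lies in the convex hull of the permutations of $a$. Integrating along segments, we find by bounded convergence that
\begin{equation}\label{free}
\frac1\theta\log B_\theta(a,\theta y)\to F(a,y):=\int_0^1\bra{y,\RT(a,ty)}\,dt,\qquad\nabla_yF=\RT.
\end{equation}

\subsection{Law of large numbers for beta sums}

\begin{lemma}\label{lem:symbol}
Let $U$ be a complex polydisc centered at $y^0\in\R^N$. Let $u_\theta$ be symmetric entire functions with $u_\theta(\theta y)\ne0$ on $U$ for large $\theta$. Suppose that $(\nabla u_\theta/u_\theta)(\theta y)\to R(y)$ locally uniformly on $U$. Suppose also that $R(y)=\RT(c(y),y)$ at regular real points, for a continuous map $c:U\cap\R^N\to\R^N$. Then for every symmetric polynomial $g$,
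\[
\frac{g(D)u_\theta}{u_\theta}(\theta y^0)\to g(c(y^0)).
\]
\end{lemma}

\begin{proof}
For a multi-index $\kappa$, put $M_\kappa(y)=(\partial^\kappa u_\theta/u_\theta)(\theta y)$. Raising $\kappa_i$ by one replaces $M_\kappa$ by
\[
\frac{\partial_iu_\theta}{u_\theta}(\theta y)\,M_\kappa+\frac1\theta\,\partial_iM_\kappa.
\]
By induction and Cauchy's estimates, $M_\kappa\to R^\kappa$ locally uniformly.

Expand $g(D)$ and move all permutations to the right, where they act trivially on $u_\theta$. At regular points, this leaves a differential operator. Each of its coefficients is a finite sum of terms $\theta^jq(v)$, with $q$ rational and homogeneous of degree at most $-j$. The poles of $q$ lie on the hyperplanes $v_k=v_l$. At $v=\theta y$, the coefficients are therefore polynomials in $1/\theta$. Hence
\[
\Phi_\theta(y):=\frac{g(D)u_\theta}{u_\theta}(\theta y)\to G(y,R(y))
\]
locally uniformly on the regular points of $U$, where the function $G$ depends only on $g$.

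Apply this convergence to $B_\theta(c,\cdot)$, using Lemma~\ref{lem:Bessel}. It shows that $G(y,\RT(c,y))=g(c)$ for all real $c$ and regular real $y$. Thus $\Phi_\theta(y)\to g(c(y))$ at regular real points.

To reach $y^0$, choose a regular $\eta\in\R^N$. The point $y^0+\zeta\eta$ is regular for all small complex $\zeta\ne0$. The holomorphic functions $\zeta\mapsto\Phi_\theta(y^0+\zeta\eta)$ converge uniformly on a small circle, and hence inside it. Their limit equals $g(c(y^0+\zeta\eta))$ for real $\zeta\ne0$. By continuity this also holds at $\zeta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LLN}]
Take $u_\theta=B_\theta(a,\cdot)B_\theta(b,\cdot)$. By Lemma~\ref{lem:Bessel}, the limit $R$ exists near every real point and equals $\RT(a,y)+\RT(b,y)$ at real $y$. By \eqref{additive}, Lemma~\ref{lem:symbol} applies with $c(y)=a\boxplus_yb$.
\end{proof}

\begin{remark}[Relation to the positivity conjecture]
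Theorems~\ref{thm:main} and \ref{thm:LLN} give $\lim_{\beta\to\infty}\Ex^{\theta,y}_{a,b}[g]\ge0$ for every real field and every symmetric polynomial $g$ which is nonnegative on $\R^N$. This is a necessary condition for the conjecture. A further necessary condition is that
\[
F(a,\cdot)+F(b,\cdot)-F(a\boxplus_yb,\cdot)
\]
attain its minimum at $y$. By \eqref{additive} and \eqref{free}, $y$ is a critical point of this function. We have not proved that it is a minimum.
\end{remark}

\subsection{Law of large numbers for beta Dyson's Brownian motions with drift}

Let $\beta\ge1$, and let $\Prob$ be the law of the solution of \eqref{DBM}. On symmetric functions its generator is $\frac1{2\theta}\sum_iD_i^2$. For real $v$, the gradient of $\log B_\theta(\cdot,v)$ has coordinates bounded by $\|v\|_\infty$. By It\^o's formula and Novikov's criterion, $B_\theta(\lambda(t),v)e^{-t|v|^2/2\theta}$ is a martingale.

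Fix $T>0$ and $y\in\R^N$, and define a law $\Prob^y$ of paths on $[0,T]$ by
\[
\frac{d\Prob^y}{d\Prob}=\frac{B_\theta(\lambda(T),\theta y)}{B_\theta(a,\theta y)}\,e^{-\theta T|y|^2/2}.
\]
By Girsanov's theorem, under $\Prob^y$ the process solves \eqref{DBM} with new Brownian motions $\widetilde W_i$ and an additional drift. That drift is $\theta^{-1}\nabla_\lambda\log B_\theta(\lambda,\theta y)$, and its coordinates are bounded by $\|y\|_\infty$.

The polynomial $h_{t,y}$ in \eqref{Gauss} is stable for every $y\in\R^N$, by Lemma~\ref{lem:preservers}(ii). Let $\gamma^y_t$ be the ordered zeros of its diagonal. At $y=0$ the diagonal is a scaled matching polynomial of the complete graph. So $\gamma^0_t$ consists of $\sqrt t$ times the zeros of the $N$th probabilist's Hermite polynomial.

\begin{theorem}\label{thm:DBM}
For all $a_1\le\dots\le a_N$, $y\in\R^N$ and $\varepsilon>0$,
\[
\Prob^y\Big(\sup_{0\le t\le T}\big|\lambda(t)-a\boxplus_y\gamma^y_t\big|\ge\varepsilon\Big)\to0\quad\text{as}\quad\beta\to\infty.
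\]
If $y$ is regular, then $a\boxplus_y\gamma^y_t$ is the spectrum of $\diag(\RT(a,y)+ty)+L_y$.
\end{theorem}

\begin{proof}
Put $c_t(y)=a\boxplus_y\gamma^y_t$, which is continuous in $(t,y)$. For regular $y$, Lemmas~\ref{lem:type}(iii) and \ref{lem:top} give $\RT(\gamma^y_t,y)=ty$. Hence $\RT(c_t(y),y)=\RT(a,y)+ty$, and the last assertion follows from \eqref{Lax}.

Fix $t\le T$. By the martingale property,
\[
u_\theta(v):=\Ex[B_\theta(\lambda(t),v)]=B_\theta(a,v)\exp\Big(\frac t{2\theta}\sum_iv_i^2\Big).
\]
The norm $|\lambda(t)|$ is a multiple of a Bessel process, so it has Gaussian tails. We may therefore apply $g(D)$ under the expectation. This shows that the mean of $g(\lambda(t))$ under $\Prob^y$ is $(g(D)u_\theta/u_\theta)(\theta y)$. By Lemmas~\ref{lem:Bessel} and \ref{lem:symbol}, it tends to $g(c_t(y))$.

Take $g=\sum_k(e_k-e_k(c_t(y)))^2$, where $e_k$ is the $k$th elementary symmetric polynomial. Ordered zeros depend continuously on the coefficients, so $\lambda(t)\to c_t(y)$ in probability.

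For each $k$, the interaction pushes $\sum_{i\ge k}\lambda_i$ upwards. Hence
\[
\sum_{i\ge k}\Big(\lambda_i(t)-\sqrt{2/\beta}\,\widetilde W_i(t)\Big)+N\|y\|_\infty t
\]
is nondecreasing in $t$. These monotone processes converge pointwise in probability to a continuous function, so they converge uniformly on $[0,T]$ in probability. The Brownian terms vanish uniformly in probability. Taking differences in $k$ gives the result.
\end{proof}

\appendix
\section{Stable polynomials}

The diagonal of a stable polynomial with real coefficients is nonzero and real-rooted. By Hurwitz's theorem, a limit of stable polynomials of bounded degree is stable or zero. We also use two published theorems.

\begin{theorem}[Borcea--Br\"and\'en \cite{BB}]\label{thm:BB}
Let $T$ be a linear operator on multi-affine polynomials in $z_1,\dots,z_N$. Suppose that its symbol $T\prod_i(z_i+w_i)$ is stable in the $2N$ variables $(z,w)$. Then $Tg$ is stable or zero for every stable multi-affine $g$.
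\end{theorem}

\begin{theorem}[Helton--Vinnikov \cite{HV}, Lewis--Parrilo--Ramana \cite{LPR}]\label{thm:Lax}
Let $Q(x,s,t)$ be a real homogeneous polynomial of degree $N$ with $Q(1,0,0)=1$. Suppose that $Q(\cdot,s,t)$ is real-rooted for all real $s,t$. Then $Q=\det(x-sA-tB)$ for some real symmetric $N\times N$ matrices $A,B$.
\end{theorem}

Parts (i) and (ii) of the next lemma are well known. Part (ii) goes back to Heilmann and Lieb \cite{HL}.

\begin{lemma}\label{lem:preservers}
Let $g$ be stable and multi-affine.
\begin{enumerate}[label=\rm(\roman*)]
\item If $f$ and $g$ are monic and $f$ is stable, then $f*g$ is monic and stable.
\item If $g$ is monic, $t\ge0$ and $i\ne j$, then $(1-t\partial_i\partial_j)g$ is monic and stable.
\item Let $O$ be a real orthogonal $N\times N$ matrix, and put $o(\rho)=\sgn\rho\prod_mO_{m\rho(m)}/\det O$. Then $T_og$ is stable.
\end{enumerate}
\end{lemma}

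\begin{proof}
We apply Theorem~\ref{thm:BB}. The symbols in (i) and (ii) are
\[
f(z+w)\qquad\text{and}\qquad\big((z_i+w_i)(z_j+w_j)-t\big)\prod_{k\ne i,j}(z_k+w_k).
\]
Both are stable. The images are monic, and in particular nonzero.

In (iii), write $Z=\diag(z)$ and $W=\diag(w)$. The symbol is
\[
\sum_\rho\frac{\sgn\rho}{\det O}\prod_mO_{m\rho(m)}(z_m+w_{\rho(m)})=\frac{\det(ZO+OW)}{\det O}=\det(Z+OWO^\top).
\]
When all $z_i$ and $w_i$ lie in the upper half-plane, the last matrix has positive definite imaginary part, so it is invertible. Hence the symbol is stable. Finally, $T_og$ has the same diagonal as $g$, so it is not zero.
\end{proof}

\end{document}
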